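# Convergence of AMP to the LASSO Solution Is Undecidable in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) solves the LASSO quickly when the regression matrix is large and Gaussian, but it can fail on other matrices. Known guarantees for a fixed matrix are computable tests, such as bounds on its singular values. We show that no computable test can be exact. For every recursively enumerable set $E$, we construct a rational matrix and rational data vectors $\mathbf y_0+2^{-\nu}\mathbf y_1$ such that AMP, started from zero, converges if and only if $\nu\in E$. All these problems have the same LASSO solution, which is unique, strictly complementary and locally stable. The result also holds for the AMP variant of Ma, Kang, Silverstein and Baron, with their parameter inside the range that they prescribe. Consequently, the number of iterations needed on convergent instances has no computable bound, even for one fixed matrix.

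## I. Introduction

Sparse linear regression is often carried out by solving the LASSO problem
$$
\mathbf x^*\in\arg\min_{\mathbf x\in\mathbb R^N}\ \tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\gamma\|\mathbf x\|_1, \tag{1}
$$
with $\mathbf A\in\mathbb R^{n\times N}$ and $\gamma>0$. AMP [2] is an iterative solver designed for random $\mathbf A$. For i.i.d. Gaussian entries, Bayati and Montanari [3] proved that its iterates approach $\mathbf x^*$ when the dimension tends to infinity first.

Less is known for a fixed matrix. AMP can diverge [4]. Rangan et al. [5] proved convergence of a damped version for quadratic penalties, and local stability for smooth strictly convex ones. Ma et al. [1] treated (1) itself through the iteration
$$
\begin{aligned}
\mathbf s^{t+1}&=\tfrac{e}{\tau_t}(\mathbf A\mathbf x^t-\mathbf y)+\big(1-\tfrac e{\tau_t}\big)\mathbf s^t,\\
\mathbf x^{t+1}&=\eta(\mathbf x^t-\tau_t\mathbf A^T\mathbf s^{t+1};\gamma\tau_t),\\
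\tau_{t+1}&=1+\tau_t\|\mathbf x^{t+1}\|_0/n,
\end{aligned}\tag{2}
$$
where $\eta(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$ acts coordinatewise. For $e=1$, this is AMP with the floating threshold of [6]. Ma et al. gave the local stability condition
$$
0<e<\min\{1,\ 4/(\sigma_{\max}^2(\mathbf A)+2)\}, \tag{3}
$$
and left global convergence open.

We ask whether any criterion computable from $\mathbf A$ and $\mathbf y$ can tell exactly when (2) converges. The answer is no, both for $e=1$ and under (3).

Examples of nonconvergence are known for primal dual and momentum methods [7], [8], but they leave room for an exact criterion. Undecidability is known for piecewise affine maps and recurrent networks [9]–[11]. Predicting online gradient descent on a designed sequence of losses is PSPACE-hard [12]. The closest works to ours are those of Blondel et al. [11], from which we take the idea of computing at a shrinking scale, and Šíma et al. [13], who made symmetric networks universal by adding an external oscillator. Our setting differs in three ways.

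- The weights in [10], [11] are arbitrary. Here coordinates interact through $e\mathbf A^T\mathbf A$, which is symmetric, positive semidefinite and of norm less than 4.
- There is no external oscillator or changing objective. One convex problem must generate a clock, shield it from the computation, and stop it when the computation halts.
- The stepsize reacts to every change in the support size, and the iteration starts from zero.

## II. Proposed Construction

By scaling $\mathbf y,\mathbf x,\mathbf s$, we may take $\gamma=1$. Let $\mathbf x^0=\mathbf 0$, $\mathbf s^0=\mathbf 0$ and $\mathbf z^t:=-\mathbf s^{t+1}$. Then
$$
\begin{aligned}
\mathbf z^t&=\big(1-\tfrac e{\tau_t}\big)\mathbf z^{t-1}+\tfrac e{\tau_t}(\mathbf y-\mathbf A\mathbf x^t),\qquad \mathbf z^{-1}=\mathbf 0,\\
\mathbf x^{t+1}&=\eta(\mathbf x^t+\tau_t\mathbf A^T\mathbf z^t;\tau_t).
\end{aligned}\tag{4}
$$
A column is *active* at time $t$ if its entry in $\mathbf x^t$ is nonzero. Our matrix is block diagonal, and its blocks interact only through $\tau_t$. We therefore study each part under prescribed stepsizes, and verify later that (2) produces them.

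### A. Stepsize Blocks

The first part will bring $\tau_t$ to an exactly constant value in finite time.

**Lemma 1.** *Let $0<e\le1$, $\tau_0>e$ and $\bar\tau>\max\{2,\tau_0\}$. Let $\sigma,b>0$ satisfy $\sigma^2\le e/(2\bar\tau)$ and $b^2\le e/(8\bar\tau^2)$. Run (4) on the one-row matrix $(b)$ or $(b,\ \sigma b)$, with datum $y=2\tau_0/(e\sigma b)$ and any stepsizes $\tau_1,\tau_2,\ldots\in[e,\bar\tau]$.*

*The first column is active for all $t\ge1$, and $(x_1^t,z^t)\to((by-1)/b^2,\ 1/b)$. The second column, if present, is active exactly for $1\le t\le T$, where $T$ is finite and tends to infinity as $b\to0$.*

*Proof.* Put
$$
\kappa=1/\sigma-1,\qquad u_t=bz^t-1,\qquad r_t=by-1-b^2(x_1^t+\sigma x_2^t),
$$
with $x_2^t=0$ if there is no second column. The values $r_0>u_0>\kappa$ do not depend on $b$. For $t\ge1$,
$$
u_t=(1-e/\tau_t)u_{t-1}+(e/\tau_t)r_t. \tag{5}
$$
As long as $u_t$ stays positive,
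$$
x_1^{t+1}=x_1^t+\tau_tu_t,\qquad x_2^{t+1}=\big(x_2^t+\tau_t\sigma(u_t-\kappa)\big)_+ .
$$

We claim that $0<u_t\le(2-e/\bar\tau)r_t$ for all $t$. This holds at $t=0$. If it holds at $t$, then
$$
r_{t+1}\ge r_t-2b^2\bar\tau u_t\ge(1-4b^2\bar\tau)r_t\ge u_t/2, \tag{6}
$$
and (5) gives it at $t+1$. Hence $x_1^t$ increases, and it is bounded because $r_t>0$. Therefore $u_t\to0$, and $r_t\to0$ by (5).

Let $t'$ be the first time with $u_{t'}<\kappa$. By (5), $r_{t'}<\kappa$. Suppose that $u_t,r_t<\kappa$. We have
$$
r_{t+1}\le r_t+b^2\tau_t(\sigma^2\kappa-u_t).
$$
If $r_t\ge\kappa/2$, then $u_t\ge er_t/\bar\tau\ge\sigma^2\kappa$, so $r_{t+1}\le r_t$. Otherwise $r_{t+1}<\kappa/2+b^2\bar\tau\kappa<\kappa$. In both cases $r_{t+1},u_{t+1}<\kappa$.

Thus $x_2^t$ is positive for $1\le t\le t'$ and nonincreasing afterwards. It reaches zero because $u_t\to0$, and the stated limits follow. Finally, (6) gives $r_0(1-4b^2\bar\tau)^{t'}<\kappa$, so $T\ge t'\to\infty$ as $b\to0$. ∎

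### B. Clocks

When $\tau_t=\tau$ is constant, write $\beta=1-e/\tau$ and $\mathbf p^t=\mathbf x^t/\tau$. Then (4) becomes
$$
\mathbf z^t=\beta\mathbf z^{t-1}+(1-\beta)\mathbf y-e\mathbf A\mathbf p^t,\qquad
\mathbf p^{t+1}=\eta(\mathbf p^t+\mathbf A^T\mathbf z^t;1). \tag{7}
$$

A *clock* has $m=B\ell$ rows with a common datum $y$, where $B$ and $\ell$ are positive integers. Only two kinds of columns meet these rows.

- The $m$ *drivers* are $a$ times the unit vectors of the rows, where $a>0$.
- The $\ell$ *gates* have the entry $\omega a/m$ in each of the rows, where $0<\omega<1$. Gate $i$ also has a part $\mathbf v_i$ in a separate set of rows, called the *register*.

Let $\mathbf w^t$ be the register part of $\mathbf z^t$. By symmetry, the clock rows share one value $z^t$ and the drivers share one value $p^t$. Put
$$
q=ea^2,\quad h^t=az^t-1,\quad \delta=(1-\beta)(ay-1),\quad\theta=1/\omega-1 .
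$$
Writing $p_i^t$ for the value of gate $i$, we obtain from (7)
$$
\begin{aligned}
h^t&=\beta h^{t-1}+\delta-qp^t-\tfrac{q\omega}{m}\textstyle\sum_ip_i^t,\\
p^{t+1}&=\eta(1+p^t+h^t;1),\\
p_i^{t+1}&=\eta\big(1+p_i^t+\omega(h^t-\theta)+\mathbf v_i^T\mathbf w^t;1\big).
\end{aligned}\tag{8}
$$

The clock is *armed* at time $t$ if none of its columns is active and $h^t\in I:=[3\delta/4,\ 15\delta/16]$. Define
$$
\mu=\beta^2\Big(\beta-q-\frac{q\omega^2}B\Big),\quad
\bar h=\frac{(1+\beta+\beta^2)\delta+\beta^2q\omega^2\theta/B}{1-\mu},\quad
h^\circ=\frac{(1-\beta+q)\delta}{2q}.
$$
The next lemma shows that $\bar h$ lies on an unstable cycle of period three, from which one orbit leads through $h^\circ$ to equilibrium.

**Lemma 2.** *There is an absolute constant $\zeta\in(0,1/8)$ with the following property. Suppose that $\delta>0$, $\beta<1$,*
$$
\max\{|q-\tfrac{15}4|,\ 1-\beta,\ \tfrac1B,\ \delta,\ |\tfrac\theta\delta-\tfrac23|\}\le\zeta, \tag{9}
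$$
*and $|\mathbf v_i^T\mathbf w^t|\le\delta/50$ for all $i,t$. Then $\mu<-2$, $\omega+\delta/50<1$, and the following hold.*

*(a) If the clock is armed at $t$, all its columns are active at $t+1$, with $p_i^{t+1}=\omega(h^t-\theta)+\mathbf v_i^T\mathbf w^t$. None is active at $t+2$ or $t+3$, and*
$$
h^{t+3}-\bar h=\mu(h^t-\bar h)-\frac{\beta^2q\omega}{m}\sum_i\mathbf v_i^T\mathbf w^t. \tag{10}
$$

*(b) The numbers $\bar h$ and $\bar h+\mu^{-j}(h^\circ-\bar h)$, $j\ge1$, lie in $I$.*

*(c) If no column of the clock is active at $t$ and $h^t=h^\circ$, then at all later times the drivers are active and the gates are not. The pair $(p,h)$ converges to $(\delta/q,0)$ under an affine recursion whose eigenvalues have modulus $\sqrt\beta$.*

*In (a) and (c), the arguments of $\eta$ avoid $\pm1$ by a margin independent of time and of the register values.*

*Proof.* We check strict inequalities in the limit $\zeta\to0$. They persist for small $\zeta$ by continuity.

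(a) Let $\chi=h^t/\delta\in[3/4,15/16]$. Consider the arguments of $\eta$ that produce times $t+1,t+2,t+3$, subtract 1, and divide by $\delta$. For a driver, the limits are
$$
\chi,\qquad 1-\tfrac74\chi,\qquad 2-\tfrac{11}4\chi .
$$
For a gate, they are lower by $2/3$, $4/3$ and $2/3$, up to errors of at most $1/50$, $2/50$ and $1/50$. In both cases the first number is at least $1/12-1/50$, and the other two lie in $[-3,-1/16]$. Since $\delta$ is small, the threshold $-1$ is never reached. This proves the activity pattern, and substituting it into (8) gives (10).

(b) We have $\mu\to-11/4$, $\bar h/\delta\to4/5$ and $h^\circ/\delta\to1/2$. All the listed numbers lie between those for $j=2$ and $j=1$. Divided by $\delta$, these two tend to $92/121$ and $10/11$, which are interior to $[3/4,15/16]$.

(c) While only the drivers are active, $\alpha_j:=qp^{t+j}/\delta-1$ satisfies
$$
\alpha_{j+2}=(1+\beta-q)\alpha_{j+1}-\beta\alpha_j,\qquad \alpha_0=-1,\quad\alpha_1=\tfrac12(q-1-\beta).
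$$
Define the real angle $\psi$ by $2\sqrt\beta\cos\psi=1+\beta-q$. Then $\alpha_j=-\beta^{j/2}\cos j\psi$, so $p^{t+j}\ge(1-\sqrt\beta)\delta/q$ for $j\ge1$. Also
$$
|h^{t+j}|=|p^{t+j+1}-p^{t+j}|\le2\delta/q .
$$
Since $8/15+1/50<2/3$, no gate becomes active, and the recursion is valid forever. ∎

### C. Counter Machines

A counter machine has finitely many states and counters. An instruction either increments a counter or tests it for zero, decrementing it if it is positive, and then selects the next state. Every recursively enumerable $E\subset\mathbb N$ is the set of inputs $\nu$ on which some counter machine halts, when $\nu$ is placed in its first counter and the others are zero [14].

The following encoding is in the style of [9], [10]. We give it in full because the number of positive units must be constant.

**Lemma 3.** *Given $E$ and $B$, there are a dimension $d$ with $B+1$ dividing $d+1$, rational matrices $\mathbf W,\mathbf V$, and a vector $\boldsymbol\xi_0$ that is a rational affine function of $2^{-\nu}$, with the following properties. The sequence $\boldsymbol\xi_{k+1}=\mathbf V(\mathbf W\boldsymbol\xi_k)_+$ stays in $[0,1]^d$, and each $\mathbf W\boldsymbol\xi_k$ has exactly $d+1$ positive entries. A designated halting coordinate of $\boldsymbol\xi_k$ is always zero if $\nu\notin E$. If $\nu\in E$, it equals 1 at a single index $k_h\ge1$ and is zero otherwise.*

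*Proof.* Let the machine start in a nonhalting state. Upon halting, let it spend one step in the halting state and then enter an idle loop. Encode a configuration by a vector $\boldsymbol\xi$ listing the constant 1, the indicator $S_i$ of each state $i$, and $2^{-C}$ for each counter $C$. Add unused counters to obtain the divisibility.

Each branch $j$ of each instruction acts by a linear map $\mathbf L_j$, which sets the state and may halve or double one entry. On every encoded configuration, $\mathbf L_j\boldsymbol\xi\in[0,2]^d$.

Give an unconditional branch at state $i$ the guard $G_j=3(2S_i-1)$. Give the zero and nonzero branches of a test of $C$ the guards
$$
G_j=3\big[\pm(4\cdot2^{-C}-3)-4(1-S_i)\big].
$$
The guards are linear in $\boldsymbol\xi$. The branch taken has $G_j\ge3$, and every other branch has $G_j\le-3$. The next configuration is therefore
$$
\sum_j\big[(\mathbf L_j\boldsymbol\xi+G_j\mathbf 1)_+-(G_j)_+\mathbf 1\big].
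$$
Exactly the $d+1$ arguments belonging to the branch taken are positive. ∎

## III. Undecidability Analysis

### A. Assumptions

We run (2) in exact arithmetic under the following conditions.

1. The parameters $e\in(0,1]$, $\gamma>0$ and $\tau_0>e$ are arbitrary fixed rationals.
2. The initialization is $\mathbf x^0=\mathbf 0$, $\mathbf s^0=\mathbf 0$.

The inequality $\tau_0>e$ says that the initial dual stepsize $e/(\tau_0-e)$ of [1] is positive and finite. A solution with support $K$ is *strictly complementary* if $|[\mathbf A^T(\mathbf y-\mathbf A\mathbf x^*)]_i|<\gamma$ for all $i\notin K$.

### B. Convergence and Halting

We can now state the main result.

**Proposition 1.** *Under the conditions of Section III-A, let $E\subset\mathbb N$ be recursively enumerable. There exist rational $\mathbf A,\mathbf y_0,\mathbf y_1,\mathbf x^*$ and $\Delta>0$, with $e\,\sigma_{\max}^2(\mathbf A)<15/4$, such that the following hold for every $\nu\in\mathbb N$ and $\mathbf y=\mathbf y_0+2^{-\nu}\mathbf y_1$.*

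*(i) The vector $\mathbf x^*$ is the unique solution of (1). It is strictly complementary and has fewer than $n$ nonzero entries. The Jacobian of (2) at the corresponding equilibrium has spectral radius less than 1.*

*(ii) If $\nu\in E$, then (2) converges to this equilibrium.*

*(iii) If $\nu\notin E$, then $\mathbf x^t$ is bounded and has no limit, and $\|\mathbf x^t-\mathbf x^*\|_2\ge\Delta$ for all $t$.*

*Proof.* Three clocks, acting in turn, will run the recursion of Lemma 3 in a shared register. We call the resulting block the *machine*. All parameters below are rational, and only the register data depend on $\nu$.

*Step 1: Stepsizes and clocks.* Choose $a$ and $B$ with
$$
|q-15/4|\le\zeta,\qquad 1/B\le\zeta,\qquad q(1+1/B)<15/4 .
$$
Let $\bar\tau>\max\{4,\tau_0\}$ be large, and put $\bar\rho=1-1/\bar\tau$. The sequence $\tau_{t+1}=1+\bar\rho\tau_t$ increases to $\bar\tau$. Apply Lemma 1 to this sequence, with $b$ so small that $\tau:=\tau_T\ge\bar\tau/2$. Put $\rho=1-1/\tau$ and $\beta=1-e/\tau$.

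The *prescribed stepsizes* follow this sequence up to time $T$ and equal $\tau$ afterwards. They give the same $T$ in Lemma 1, because $\mathbf x^{T+1}$ depends only on $\tau_0,\ldots,\tau_T$.

A row that has not yet met an active column has $z^t=\pi_ty$, where
$$
\pi_t=1-\prod_{j=0}^t(1-e/\tau_j)\in[e/\tau_0,1).
$$
Let $\bar\delta=(1-\beta)(1-\pi_T)/\pi_T$ and $\theta=2\bar\delta/3$. The clocks $\phi=0,1,2$ share $a,B,\theta$, and hence $\omega$ and $\mu$. Choose their data $y^{(\phi)}$ so that
$$
\pi_{T+\phi}\,ay^{(\phi)}-1=\bar h_\phi .
$$
In terms of $\delta_\phi$, this is the linear equation
$$
\delta_\phi\Big[\pi_{T+\phi}-\frac{1-\beta^3}{1-\mu}\Big]
=(1-\beta)\Big[\beta^\phi(1-\pi_T)+\frac{\beta^2q\omega^2\theta}{B(1-\mu)}\Big].
$$
It gives $\delta_\phi=\bar\delta\,(1+O(1-\beta))$, and $\bar\delta=O(1-\beta)$. The implied constants depend only on $e/\tau_0$. Thus (9) holds for all three clocks when $\bar\tau$ is large.

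*Step 2: The register.* Take $d,\mathbf W,\mathbf V$ from Lemma 3, and split the register as
$$
\mathbf w=(\mathbf c,\mathbf g,\mathbf u,\mathbf u',o_1,o_2).
$$
Here $\mathbf c\in\mathbb R^d$, the blocks $\mathbf g,\mathbf u,\mathbf u'$ have the length of $\mathbf W\boldsymbol\xi$, and $o_1,o_2$ are scalars. Let $o_0$ denote the halting coordinate of $\mathbf c$. For each row of $\mathbf g$, add a *rectifier* column equal to half its unit vector. Write $\mathbf p_R$ for the rectifier values.

A *link* $P\to Q$ with weight $\mathbf X$ is the symmetric matrix with block $(Q,P)$ equal to $\mathbf X$, block $(P,Q)$ equal to $\mathbf X^T$, and zeros elsewhere. Define three matrices.

- $\mathbf M_0$ is the sum of the links $\mathbf c\to\mathbf g$, $\mathbf u\to\mathbf g$, $\mathbf u'\to\mathbf g$ and $o_0\to o_1$, with weights $\varepsilon\mathbf W$, $\varepsilon\mathbf I$, $\varepsilon\mathbf I$ and $\varepsilon$.
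- $\mathbf M_1$ is the link $o_1\to o_2$ with weight $\varepsilon$.
- $\mathbf M_2$ is the link $\mathbf g\to\mathbf c$ with weight $-4\lambda\mathbf V/(e\varepsilon)$, plus $\beta\mathbf I$ on the diagonal block of $\mathbf u'$.

Choose $\varepsilon>0$ small, and then $\lambda=\mu^{-L}$ with $L$ large and even. We require that $\varepsilon\|\mathbf W\boldsymbol\xi\|_\infty\le1$ on $[0,1]^d$ and that the link part of each $\mathbf M_\phi$ has norm at most $1/12$. Then $\beta\mathbf I-\mathbf M_\phi\succeq0$.

Let the register data $\mathbf y_R$ equal $\mathbf f/(1-\beta)$ on $\mathbf u$, $\mathbf f'/(1-\beta)$ on $\mathbf u'$, and zero elsewhere, where
$$
\mathbf f+(1+\beta)\mathbf f'=\tfrac2\varepsilon\mathbf 1,\qquad
\tfrac{\pi_T}{1-\beta}(\mathbf f+\mathbf f')=\tfrac2\varepsilon\mathbf 1+\mathbf W\boldsymbol\xi_0. \tag{11}
$$
This system has a unique solution, which is affine in $2^{-\nu}$.

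Put $t_k=T+3k$. Starting from $\mathbf w^{t_0}=\pi_T\mathbf y_R$ and $\mathbf p_R^{t_0}=\mathbf 0$, consider for $t=t_k+\phi$ the recursion
$$
\begin{aligned}
\mathbf p_R^{t+1}&=\eta(\mathbf p_R^t+\mathbf g^t/2;1),\\
\mathbf w^{t+1}&=\mathbf M_\phi\mathbf w^t+(1-\beta)\mathbf y_R-\tfrac e2\mathbf p_R^{t+1}+\mathbf n^t .
\end{aligned}\tag{12}
$$
The rectifier term acts on $\mathbf g$. The disturbance $\mathbf n^t$ is any vector of norm at most 1 supported on $o_\phi$.

Let $H_k=\lambda^k$ if $\nu\in E$ and $k=k_h$, and $H_k=0$ otherwise. Induction gives the following table, where $*$ denotes a value of norm at most 1.

| time | $\mathbf c$ | $\mathbf g$ | $o_1$ | $o_2$ | $\mathbf p_R$ |
|---|---|---|---|---|---|
| $t_k$ | $\lambda^k\boldsymbol\xi_k$ (zero if $k=0$) | $\mathbf 0$ | $0$ | $*$ | $\mathbf 0$ |
| $t_k+1$ | $*$ | $2\cdot\mathbf 1+\varepsilon\lambda^k\mathbf W\boldsymbol\xi_k$ | $\varepsilon H_k$ | $0$ | $\mathbf 0$ |
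| $t_k+2$ | $\mathbf 0$ | $-\frac{e\varepsilon}4\lambda^k(\mathbf W\boldsymbol\xi_k)_+$ | $*$ | $\varepsilon^2H_k$ | $\frac\varepsilon2\lambda^k(\mathbf W\boldsymbol\xi_k)_+$ |

To verify it, note that $(\mathbf u,\mathbf u')$ equals $(\mathbf f,\mathbf f')$ at times $t_k+1$ and $t_k+2$, and $(\mathbf f,(1+\beta)\mathbf f')$ at time $t_{k+1}$. The second row then follows from the first equation in (11) when $k\ge1$, and from the second when $k=0$.

The third row follows because $\eta(1+v;1)=v_+$ for $|v|\le1$. At the next step, $\mathbf p_R$ becomes $\eta((1-e/4)\mathbf p_R;1)=\mathbf 0$, and $\mathbf M_2$ writes $\lambda^{k+1}\boldsymbol\xi_{k+1}$ into $\mathbf c$. The reverse direction of every link reads a block that is zero at that time.

In particular,
$$
o_\phi^{\,t_k+\phi}=\varepsilon^\phi H_k. \tag{13}
$$
Fix a number $R$ that bounds $\|\mathbf y_R\|_2$ and all $\|\mathbf w^t\|_2$, for every $\nu$ and all disturbances.

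*Step 3: The gates.* A rational positive semidefinite matrix is a finite sum of matrices $\mathbf v\mathbf v^T$ with $\mathbf v$ rational and arbitrarily short. Indeed, symmetric elimination writes it as a sum of terms $(i/j)\mathbf l\mathbf l^T$, with $\mathbf l$ rational and $i,j$ positive integers. For any integer $k\ge1$, such a term is the sum of $ijk^2$ copies of $\mathbf v\mathbf v^T$ with $\mathbf v=\mathbf l/(jk)$.

For each $\phi$, choose in this way a list of vectors with
$$
2e\sum\mathbf v\mathbf v^T=\beta\mathbf I-\mathbf M_\phi,\qquad\|\mathbf v\|_2\le\delta_\phi/(50R). \tag{14}
$$
Give clock $\phi$ two gates, with register parts $\mathbf v$ and $-\mathbf v$, for each vector in its list. Add one *port* gate, whose register part has a single nonzero entry $\varepsilon_\phi$ in row $o_\phi$. Finally, add gates with zero register part so that, for some large $\ell$, the numbers of gates are
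$$
\ell_0=\ell_2=\ell,\qquad\ell_1=\ell-\frac{d+1}{B+1}. \tag{15}
$$
With $m_\phi=B\ell_\phi$, define the port weights by
$$
-\frac{\beta^2q\omega}{m_\phi}\,\varepsilon_\phi\,\varepsilon^\phi=\mu^{-J}(h^\circ_\phi-\bar h_\phi). \tag{16}
$$
Take the integer $J\ge1$ so large that $|\varepsilon_\phi|\le\min\{1,\delta_\phi/(50R)\}$.

We next bound the norm. In the machine block of $e\mathbf A\mathbf A^T$, the cross terms of each pair $\pm\mathbf v$ cancel. Apart from terms containing $\varepsilon_\phi$, this matrix is block diagonal. Its clock blocks have norm $q(1+\omega^2/B)<15/4$. By (14), its register block has norm at most $3+3/12+1/4=7/2$. After increasing $J$, the whole block has norm less than $15/4$.

*Step 4: The run under prescribed stepsizes.* We argue by induction on time. While $\|\mathbf w^t\|_2\le R$, the hypothesis on the gates in Lemma 2 holds.

Before time $T+\phi$, clock $\phi$ has $-1<h^t<0$. This is because $\pi_t$ increases and
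$$
h^{T+\phi-1}=(\bar h_\phi-\delta_\phi)/\beta<0 .
$$
Since $\omega+\delta_\phi/50<1$, none of its columns has been active, and it is armed at $T+\phi$ with $h=\bar h_\phi$. Up to time $T$, the register equals $\pi_t\mathbf y_R$ and the rectifiers are inactive.

Suppose that clock $\phi$ is armed at $t=t_k+\phi$. By Lemma 2(a), only its gates are active at $t+1$. A pair has values $P\pm\mathbf v^T\mathbf w^t$, where $P=\omega(h^t-\theta)$. The sum of these values, which is all that the clock sees, does not depend on $\mathbf w^t$. The contribution of the pair to the register is
$$
-e\mathbf v(P+\mathbf v^T\mathbf w^t)+e\mathbf v(P-\mathbf v^T\mathbf w^t)=-2e\mathbf v\mathbf v^T\mathbf w^t .
$$
By (7) and (14), the register therefore follows (12), with the port supplying $\mathbf n^t$. Hence the bound $R$ persists.

Combining (10), (13) and (16) gives
$$
h^{t_{k+1}+\phi}-\bar h_\phi=\mu\,(h^{t_k+\phi}-\bar h_\phi)+\mu^{-J}H_k\,(h_\phi^\circ-\bar h_\phi).
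$$
If $\nu\notin E$, the clocks stay on their cycles forever, and we put $t^*=\infty$. If $\nu\in E$, put $k^*=k_h+1+J+Lk_h$ and $t^*=t_{k^*}$. Since $\lambda=\mu^{-L}$,
$$
h^{t_k+\phi}=\bar h_\phi+\mu^{k-k^*}(h_\phi^\circ-\bar h_\phi),\qquad k_h<k\le k^*.
$$
Thus the halting signal places the clocks on the same departing orbit, however late it arrives. By Lemma 2(b), they remain armed at $t_k+\phi$ for $k<k^*$. Clock $\phi$ reaches $h^\circ_\phi$ at time $t^*+\phi$.

By Lemma 3 and (15), the machine has exactly $k_M:=(B+1)\ell$ active columns at each time $T<t\le t^*$.

*Step 5: The run after halting.* Let $\nu\in E$. By Lemma 2, no gate is active after $t^*$. Since $\mathbf g^{t^*}=\mathbf 0$ and the data on $\mathbf g$ vanish, no rectifier is active either. Each new register value is a convex combination of the previous one and $\mathbf y_R$. The register therefore remains bounded by $R$ and converges to $\mathbf y_R$.

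For clock $\phi$, the driver and row values $(x^t,z^t)$ converge to
$$
\big((ay^{(\phi)}-1)/a^2,\ 1/a\big). \tag{17}
$$

These conclusions survive small changes in the stepsizes after $t^*$. The pair $(x^{t^*},z^{t^*})$ does not depend on $\nu$. It takes $\phi$ steps with the drivers inactive, and then follows the affine recursion with the drivers active.

That recursion has the fixed point (17) for all stepsizes, and its coefficients are continuous in them. At stepsize $\tau$, it is a strict contraction in a suitable norm, by Lemma 2(c). Uniformly small changes of the stepsizes therefore preserve convergence and change the trajectory by a uniformly small amount. The margins in Lemma 2 then preserve the activity pattern.

Hence there is $\zeta'\in(0,\min\{1,\bar\tau-\tau\})$, independent of $\nu$, such that the conclusions of this step hold whenever $|\tau_t-\tau|\le\zeta'$ for all $t>t^*$.

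*Step 6: The actual stepsizes.* Let the machine have $N_M$ columns. Choose a large $n\ge N_M\tau\bar\tau/\zeta'$ for which $\rho n$ and $\bar\rho n$ are integers. Form $\mathbf A$ from the machine and $\rho n-k_M$ stepsize blocks. Give exactly $(\bar\rho-\rho)n+k_M$ of these blocks a second column. Add zero rows with zero data to reach $n$ rows.

These choices are possible for large $n$ because $1/2<\rho<\bar\rho<1$. The norm bound is preserved because $2eb^2<1$.

Under the prescribed stepsizes, Lemma 1 and Step 4 give
$$
\|\mathbf x^t\|_0=\begin{cases}\bar\rho n,&1\le t\le T,\\ \rho n,&T<t\le t^*.\end{cases}
$$
Since $1+\rho\tau=\tau$, induction shows that (2) produces exactly the prescribed stepsizes up to $t^*$.

If $\nu\notin E$, the iterates are therefore bounded, and the drivers cycle with period three. At every time, the drivers of some clock vanish. Let $\mathbf x^*$ have the values (17) on the drivers, the limits of Lemma 1 on the stepsize blocks, and zeros elsewhere. Then (iii) holds with $\Delta=\min_\phi(ay^{(\phi)}-1)/a^2$.

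If $\nu\in E$, then after $t^*$ the support size differs from $\rho n$ by at most $N_M$, as long as the stepsizes stay in $[e,\bar\tau]$. Thus
$$
|\tau_{t+1}-\tau|\le\rho|\tau_t-\tau|+N_M\bar\tau/n .
$$
By induction, $|\tau_t-\tau|\le\zeta'$ for all $t\ge t^*$. Step 5 and Lemma 1 now give convergence of $\mathbf x^t$ and $\mathbf z^t$. The support eventually equals the support $K$ of $\mathbf x^*$.

The columns in $K$ are multiples of distinct unit vectors outside the register, so $|K|<n$. Hence $\tau_t\to\hat\tau:=1/(1-|K|/n)$, which proves (ii).

*Step 7: The solution.* For every $\nu$, the residual $\mathbf y-\mathbf A\mathbf x^*$ equals $1/b$ on the stepsize rows, $1/a$ on the clock rows and $\mathbf y_R$ on the register. Its inner product with each column in $K$ is 1. For the other columns, the inner product is $\sigma$, $\omega+\mathbf v_i^T\mathbf y_R$ or 0, and each of these has modulus less than 1.

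Thus $\mathbf x^*$ is a strictly complementary solution. All LASSO solutions have the same residual, and the columns in $K$ are independent, so $\mathbf x^*$ is unique.

Strict complementarity makes (2) differentiable at the equilibrium. Let $\hat\beta=1-e/\hat\tau$. By the determinant computation in [1, proof of Prop. 1], each eigenvalue of the Jacobian is $0$, $|K|/n$, $\hat\beta$, or a root of
$$
X^2+(eu-1-\hat\beta)X+\hat\beta ,
$$
where $u$ is an eigenvalue of the Gram matrix of the columns in $K$. Both roots lie in the open unit disc when $0<eu<2(1+\hat\beta)$.

Here $u\in\{a^2,b^2\}$, so $0<eu<15/4$. There are more than $k_M$ drivers, so $|K|>\rho n$ and $\hat\beta>\beta>7/8$. The condition holds, which proves (i). ∎

### C. Consequences and Special Cases

**Corollary 1.** *Under the conditions of Section III-A, there are a fixed rational matrix $\mathbf A$ and a fixed $\Delta>0$ with the following properties. No algorithm decides, given a rational $\mathbf y$, whether (2) converges. No total computable function of $\mathbf y$ bounds the number of iterations that convergent runs need to come within distance less than $\Delta$ of the solution. Both statements remain true for instances promised to satisfy Proposition 1(i).*

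*Proof.* Take an undecidable recursively enumerable $E$. The first statement is immediate. The iterates are computable rationals, so a computable bound would let us decide whether $\nu\in E$ by running (2) for that many steps. ∎

Taking $e=1$ gives these results for AMP itself, with $\sigma_{\max}(\mathbf A)<2$.

For $e\le1/8$, we have $e(\sigma_{\max}^2(\mathbf A)+2)<4$, so (3) holds. The experiments in [1] use the endpoint $e=4/(\sigma_{\max}^2(\mathbf A)+2)$. To obtain this case, append a column of squared norm $4/e-2$ supported on four of the zero rows. It can be chosen rational by the four-square theorem, and it is never active.

## IV. Numerical Demonstration

The clock can be followed by hand at the limiting parameters $\beta=1$, $q=15/4$ and $B=\infty$. In units of $\delta$, its cycle is $h=4/5,\,-6/5,\,-1/5$. The table shows the last two periods of the departing orbit and the first steps after it.

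| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $h^t/\delta$ | $\frac{92}{121}$ | $-\frac{12}{11}$ | $-\frac1{11}$ | $\frac{10}{11}$ | $-\frac32$ | $-\frac12$ | $\frac12$ | $-\frac38$ | $\frac5{32}$ |
| $p^{t+1}/\delta$ | $\frac{92}{121}$ | 0 | 0 | $\frac{10}{11}$ | 0 | 0 | $\frac12$ | $\frac18$ | $\frac9{32}$ |

The gate threshold $2/3$ is exceeded only at $t=0$ and $t=3$. After $t=6$, the drivers follow the linear recursion of Lemma 2(c), which is damped when $\beta<1$.

## V. Conclusion

We showed that convergence of AMP, and of the variant in [1], is undecidable for a fixed finite regression matrix. This holds from the zero initialization and for problems that share one unique, locally stable LASSO solution. Every computable sufficient condition for convergence must therefore miss some convergent instances.

The construction uses exact arithmetic and a specially designed matrix, and its clock cycle is unstable. It does not settle the behavior of (2) for almost every matrix, or the complexity of predicting convergence in finite precision.

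## References

[1] Y. Ma, M. Kang, J. W. Silverstein, and D. Baron, "Local convergence of an AMP variant to the LASSO solution in finite dimensions," arXiv:2007.09299, 2020.

[2] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, vol. 106, 2009.

[3] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] F. Caltagirone, L. Zdeborová, and F. Krzakala, "On convergence of approximate message passing," in *Proc. IEEE ISIT*, 2014.

[5] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] D. L. Donoho, A. Maleki, and A. Montanari, "Message passing algorithms for compressed sensing: II. Analysis and validation," arXiv:0911.4222, 2009.

[7] B. He, Y. You, and X. Yuan, "On the convergence of primal-dual hybrid gradient algorithm," *SIAM J. Imaging Sci.*, vol. 7, 2014.

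[8] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[9] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[10] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[11] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[12] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Proc. COLT*, 2019.

[13] J. Šíma, P. Orponen, and T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Comput.*, vol. 12, 2000.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
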